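# ONE MINIMAX PREDICTIVE DISTRIBUTION FOR ALL BOUNDED FUNCTIONS UNDER RANDOM SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A sample of size $N$ is drawn from an unknown distribution, where $N$ has a known law and is independent of the observations. For each bounded function $z$, Wilczyński found the minimax predictor, under squared error, of the sum of $z$ over $m$ future observations. We ask what one predictive distribution can achieve for all real $z$ with $|z|\le1$ at once. For an infinite $\sigma$-field we solve this problem exactly, for every $m$ and every law of $N$. For a space of $K$ points we find a sharp threshold. Suppose that $m\ge2$, $N\ge1$, $(EN)^2EN^{-2}$ stays bounded, and Wilczyński's shrinkage constant $A_0$ tends to infinity. Then, for fixed $\eta>0$, one distribution can retain asymptotically all of his improvement on the empirical distribution if $K^K\le A_0^{1-\eta}$, and only a vanishing share of it if $K^K\ge A_0^{1+\eta}$.

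*Mathematics Subject Classification.* 62C20; Secondary 62G05, 15B34.

*Key words and phrases.* Minimax prediction, predictive distribution, random sample size, anti-Hadamard matrix.

## 1. Introduction

Let $U_1,U_2,\dots$ and $V_1,\dots,V_m$ be independent observations from an unknown distribution $P$ on a measurable space $(\mathcal Y,\mathcal B)$. We see $U_1,\dots,U_N$, where $N$ is independent of all the observations and equals $n$ with known probability $f(n)$, $n\ge0$. For a bounded measurable function $z$, the sum $\sum_{j=1}^m z(V_j)$ is to be predicted under squared error.

Wilczyński [14] solved this problem for each given $z$. When $z$ is real, $m\ge2$ and $N\ge1$, his minimax predictor is

$$m\,\frac{\sum_{i=1}^N z(U_i)+A_0\,p_0(z)}{N+A_0},\qquad p_0(z)=\frac{\inf z+\sup z}{2},\tag{1}$$

where $A_0>0$ depends only on $f$ and $m$. The midrange $p_0(z)$ is not additive in $z$. If (1) is used to predict the counts in the $K\ge3$ cells of a partition, the predictions add up to $m(N+KA_0/2)/(N+A_0)$, although the counts add up to $m$. So no probability distribution produces all the predictors (1).

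A forecaster, however, often has to announce one distribution without knowing which $z$ will be of interest. By a *predictive distribution* we mean a probability measure $Q$ on $(\mathcal Y,\mathcal B)$ that depends measurably on the data. Writing $Qz=\int z\,dQ$, we define its risk by

$$R(Q,P,z)=E_P\Big|mQz-\sum_{j=1}^m z(V_j)\Big|^2=m^2E_P|Qz-Pz|^2+m\operatorname{Var}_Pz,\tag{2}$$

and we study

$$r^*=\inf_Q\ \sup_P\ \sup_{z:\mathcal Y\to[-1,1]}R(Q,P,z).\tag{3}$$

The question is how much of the advantage of (1) over the empirical distribution survives in (3).

For infinite $\mathcal B$ we find $r^*$ and a minimax $Q$ exactly. For a space of $K$ points we show, under a moment condition on $N$, that the advantage is asymptotically kept or lost according as $K^K$ is below or above $A_0$ on the logarithmic scale. For a fixed sample size $n$ and $m\ge n$, the critical number of points is thus

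$$K\sim\frac{\log n}{2\log\log n}.$$

The constant comes from Hadamard's bound on determinants.

The rule (1) goes back to the estimator of a bounded mean of Hodges and Lehmann [7]. Vector versions were found by Trybuła [12] and Wilczyński [13]. Random sample sizes were treated by He [6], Amrhein [2] and Jokiel-Rokita [9]. Phadia [11] estimated a distribution function under integrated squared error. In all these works one quadratic loss is fixed in advance. First order results on the empirical distribution, such as that of Dvoretzky, Kiefer and Wolfowitz [3], do not detect an advantage as small as that of (1). We have not found problem (3) in the literature.

Our lower bound for finite spaces uses the differential inequality method of Hodges and Lehmann [8]; see also Levit [10] for second order minimax theory. We combine it with the ill-conditioned matrices of Alon and Vũ [1], whose construction extends that of Håstad [5].

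The last two sections treat vector valued $z$, for which three points already destroy the advantage, and give examples.

## 2. Minimax predictive distribution

For $0\le s\le1$ put

$$\varphi_0(s)=s,\qquad \varphi_n(s)=\frac{s(1-s)}{1+(n-1)s}\quad(n\ge1),$$

$$\Phi(s)=m(1-s)+m^2\sum_{n=0}^\infty f(n)\varphi_n(s).$$

Let $r_0$ be the minimax risk for a single function with $\inf z=-1$ and $\sup z=1$. In this notation the value found in [14] is $r_0=\max_s\Phi(s)$, and $\Phi(1/(A+1))$ is the limiting Bayes risk computed there for Dirichlet priors of total mass $A$.

**Theorem 1.** *Let $\mathcal B$ be infinite, and let $f$ and $m\ge1$ be arbitrary. Then*

$$r^*=4\max_{0\le s\le1}s\,\Phi(s).\tag{4}$$

*If $s^*$ attains this maximum, then $A^*=(1-s^*)/s^*$ belongs to $[0,1]$. For any fixed probability measure $Q_0$, the predictive distribution*

$$Q^*=\begin{cases}\dfrac{\sum_{i=1}^N\delta_{U_i}+A^*Q_0}{N+A^*},&N>0,\\[2mm] Q_0,&N=0,\end{cases}\tag{5}$$

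*is minimax. Both (4) and the minimaxity of (5) remain true if $z$ ranges over the measurable maps into the unit ball of a Euclidean space.*

The last assertion covers the matrix losses of [14]: multiply $z$ by the square root of the loss matrix, then centre and scale it.

A finite $\sigma$-field may be identified with the space $\{1,\dots,K\}$, for which we denote (3) by $r_K^*$. If $\mathcal Y$ has a partition into $K$ nonempty measurable sets, then

$$r^*\ge r_K^*.\tag{6}$$

To see this, restrict $P$ to one chosen point in each cell and take $z$ constant on the cells.

Suppose now that $m\ge2$ and $N\ge1$. By Theorem 1 of [14], $A_0$ is the unique positive root of

$$E\frac{A^2}{(N+A)^2}=\frac1m+E\frac{N}{(N+A)^2},\tag{7}$$

and $r_0$ is $m^2$ times the common value of the two sides. For $K\ge2$ the empirical distribution has maximum risk

$$\hat r=m+m^2EN^{-1},$$

so that $r_0\le r_K^*\le\hat r$. The largest share of the advantage of (1) that one distribution can retain is

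$$\gamma_K=\frac{\hat r-r_K^*}{\hat r-r_0}\in[0,1].$$

Our main result describes this share.

**Theorem 2.** *Fix $c\ge1$ and $0<\eta<1$. Let $f$, $m$ and $K\ge2$ vary in such a way that $A_0\to\infty$ and*

$$m\ge2,\qquad N\ge1,\qquad (EN)^2\,EN^{-2}\le c.\tag{8}$$

*(a) If $K^K\le A_0^{1-\eta}$, then $\gamma_K\to1$.*

*(b) If $K^K\ge A_0^{1+\eta}$, then $\gamma_K\to0$.*

## 3. Proof of Theorem 1

For $n\ge1$ we have

$$\varphi_n(s)=\min_w\Big[\frac{w^2(1-s)}{n}+(1-w)^2s\Big],\tag{9}$$

with minimizer $w_n(s)=ns/(1+(n-1)s)$. Hence $\varphi_n'=(1-w_n)^2-w_n^2/n$ is bounded by one in absolute value, and $\Phi$ is continuously differentiable on $[0,1]$. On $(0,1)$ the function $s\Phi(s)$ is $s(1-s)$ times a positive nondecreasing function. Therefore $s^*\ge1/2$ and $A^*\le1$.

*The upper bound.* Put $w_n=w_n(s^*)=n/(n+A^*)$. The tangent to $\Phi$ at $s^*$ is

$$\Psi(s)=m(1-s)+m^2f(0)s+m^2\sum_{n\ge1}f(n)\Big[\frac{w_n^2(1-s)}n+(1-w_n)^2s\Big].$$

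Let $z$ be real or vector valued with $|z|\le1$, and put $s=(1+|Pz|)/2$. Then

$$P|z-Pz|^2\le4s(1-s),\qquad |Q_0z-Pz|^2\le4s^2,$$

so (2) gives $R(Q^*,P,z)\le4s\Psi(s)$.

The derivative of $s\Psi(s)$ is affine and is positive at $0$. At $s^*$ it equals the derivative of $s\Phi(s)$, which is zero if $s^*<1$ and nonnegative if $s^*=1$. In both cases $s\Psi(s)$ is largest on $[0,1]$ at $s^*$. Thus $R(Q^*,P,z)\le4s^*\Phi(s^*)$.

*The lower bound.* An infinite $\sigma$-field contains partitions of every finite size. By (6), we may therefore work on $\{1,\dots,M\}$ with $M$ arbitrarily large.

Fix $s\in[0,1]$ and $L\le M$. Draw $x_1,\dots,x_L$ uniformly without replacement, and let $P$ be uniform on these points. Put each $x_l$ into a set $D$ independently with probability $s$, and take $z=2\cdot\mathbf 1_D-1$. The mean of $\operatorname{Var}_Pz$ is $4s(1-s)(1-1/L)$.

Given $P$, the data are independent of $D$. With $q_l=Q\{x_l\}$, averaging over $D$ therefore gives

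$$E_D\big(Q(D)-P(D)\big)^2=s(1-s)\sum_l\Big(q_l-\frac1L\Big)^2+s^2\Big(1-\sum_lq_l\Big)^2.\tag{10}$$

Suppose that $N=n<M$. Write $\sum_lq_l=w+u$, where $w$ is the mass of $Q$ on the observed points. Then $(1-w-u)^2\ge(1-w)^2-2u$. Also $\sum_lq_l^2\ge w^2/n$ if $n\ge1$, and $w=0$ if $n=0$. By (9), the expression (10) is at least

$$s\varphi_n(s)-2/L-2u.$$

Given the data, all unobserved points have the same probability of belonging to the support of $P$. This probability is at most $L/(M-n)$, so $E(u\mid N=n)\le L/(M-n)$.

These bounds do not depend on $Q$. Insert them in (2) for finitely many values of $n$, discarding the other nonnegative terms. Let $M\to\infty$, then $L\to\infty$, and then include all $n$. We obtain $r^*\ge4s\Phi(s)$. □

## 4. Proof of the main result for spaces with few points

From now on $N\ge1$. Distributions on $\{1,\dots,K\}$ are points of the simplex $S\subset\mathbb R^K$, and $\hat P_n$ is the empirical distribution of $n$ observations. The risk is convex in $z$, so in (3) it suffices to consider *sign vectors* $z\in\{-1,1\}^K$. Put

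$$\kappa=\frac{\hat r}{m^2}=\frac1m+EN^{-1},\qquad \nu=\frac{\kappa}{EN^{-2}}.$$

**Lemma 1.** *Under (8),*

$$\frac{A_0^2}{64c}\le\nu\le3A_0^2\qquad\text{and}\qquad \hat r-r_0\ge\frac{\hat r}{2A_0}.$$

*Proof.* Write $A=A_0$ and $\mu=EN$. Since $N\ge1$, equation (7) implies $A>1$. From (7) and the inequality $1/n\le n/(n+A)^2+2A/n^2$ we get $\kappa\le(A^2+2A)EN^{-2}$. Hence $\nu\le3A^2$.

The left side of (7) is at least $A^2/(\mu+A)^2$ by Jensen's inequality. The right side is at most $1/2+1/(4A)\le3/4$, so $A\le7\mu$. The right side is also at most $\kappa$, so $A^2\le64\mu^2\kappa\le64c\nu$.

Finally, (7) gives

$$r_0=\frac A{A+1}\Big(m+m^2E\frac1{N+A}\Big)\le\frac A{A+1}\,\hat r.\qquad\square$$

We shall shrink $\hat P_n$ towards a target that depends on the data. The target gives probability exactly $1/2$ to every event whose empirical probability is close to $1/2$. It is obtained by a rounding that never reverses a sign, in the spirit of Frank and Tardos [4].

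**Lemma 2.** *Let $\delta=K^{-K/2}/(4K)$. There is a Borel map $T:S\to S$ such that, for every $x\in S$ and every sign vector $z$, the number $z\cdot T(x)$ lies between $0$ and $\frac43\,z\cdot x$, and it vanishes if $|z\cdot x|<\delta$.*

*Proof.* The hyperplanes $z\cdot x=0$ cut $S$ into finitely many closed polytopes, and no $z\cdot x$ changes sign on any of them. A vertex $v$ of such a polytope solves $K$ independent linear equations with coefficients and right sides in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, its coordinates have a common integer denominator not exceeding $K^{K/2}$. Thus either $z\cdot v=0$ or $|z\cdot v|\ge K^{-K/2}$.

Write $x$ as a convex combination of at most $K$ affinely independent vertices of one polytope. Taking the first suitable set of vertices in a fixed list makes this choice Borel. Delete the terms with weights below $1/(4K)$, renormalize, and call the result $T(x)$.

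At most $1/4$ of the weight is deleted, and no two of the numbers $z\cdot v$ have opposite signs. This proves the first assertion. If $z\cdot T(x)\ne0$, then one retained term alone contributes at least $\delta$ to $|z\cdot x|$. □

Next we smooth $T$. Put $\sigma=\delta/(18K)$, and let $\xi\in\mathbb R^K$ have density $\psi^2$, where

$$\psi(y)=\prod_{i=1}^K\sigma^{-1/2}\cos\Big(\frac{\pi y_i}{2\sigma}\Big)\mathbf 1\{|y_i|\le\sigma\}.$$

The partial derivatives of $\psi$ are orthogonal in $L^2$, and each has norm $\lambda=\pi/(2\sigma)=36\pi K^{K/2+2}$. Hence

$$\|\psi(\cdot-x)-\psi(\cdot-x')\|_{L^2}\le\lambda|x-x'|.\tag{11}$$

Extend $T$ by $T(y)=T(y^+/|y^+|_1)$, where $y^+$ is the coordinatewise positive part, and assign it a fixed value when $y^+=0$. For $x\in S$ put $\bar T(x)=ET(x+\xi)\in S$. With $A=A_0$, our predictive distribution is

$$Q=\frac{N\hat P_N+A\,\bar T(\hat P_N)}{N+A}.\tag{12}$$

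Fix a sign vector $z$ and put

$$h(x)=z\cdot\bar T(x),\qquad q(x)=E\big(z\cdot T(x+\xi)\big)^2.$$

The normalized positive part $\tilde x$ of $x+\xi$ satisfies $|\tilde x-x|_1\le2K\sigma=\delta/9$. If $z\cdot T(\tilde x)\ne0$, then $|z\cdot\tilde x|\ge\delta$, so $z\cdot x$ has the same sign and $|z\cdot x|\ge\frac89|z\cdot\tilde x|$. Thus $z\cdot T(x+\xi)$ always lies between $0$ and $\frac32z\cdot x$. It follows that $h(x)^2\le q(x)\le\frac32(z\cdot x)h(x)$, and so

$$2(z\cdot x)h(x)-h(x)^2\ge q(x)/3.\tag{13}$$

Factoring the difference of the two densities, and using (11) and the Cauchy–Schwarz inequality, we also get

$$|h(x)-h(x')|\le\lambda|x-x'|\big(\sqrt{q(x)}+\sqrt{q(x')}\big).\tag{14}$$

Condition on $N=n$. Put $p=z\cdot P$, $D=z\cdot\hat P_n-p$ and $d=n\,z\cdot\hat P_n/(n+A)$. With $h$ and $q$ evaluated at $\hat P_n$, inequality (13) gives

$$\begin{aligned}(n+A)^2\big[(z\cdot Q-p)^2-(d-p)^2\big]&=2A(n+A)Dh-A^2\big[2(z\cdot\hat P_n)h-h^2\big]\\&\le2A(n+A)Dh-A^2q/3.\end{aligned}\tag{15}$$

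Let primes refer to an independent copy of the sample. A mean of $n$ independent centred vectors of length at most $2$ has fourth moment at most $48/n^2$. This applies to both $D-D'$ and $\hat P_n-\hat P_n'$. Since $ED=0$, inequality (14) yields

$$E(Dh)=\tfrac12E(D-D')(h-h')\le\lambda E\big[|D-D'|\,|\hat P_n-\hat P_n'|\sqrt q\,\big]\le\frac{7\lambda}n\sqrt{Eq}.$$

Take expectations in (15) and maximize the resulting quadratic in $A\sqrt{Eq}$. This gives

$$E(z\cdot Q-p)^2\le E(d-p)^2+147\lambda^2/n^2.$$

By (7), the unconditional risk of the predictor $md$ is

$$m(1-p^2)+m^2E\frac{N(1-p^2)+A^2p^2}{(N+A)^2}=r_0.$$

We have therefore proved, for all $m\ge2$ and $N\ge1$, that

$$r_K^*\le r_0+2\cdot10^6\,K^{K+4}\,m^2EN^{-2}.\tag{16}$$

Since $m^2EN^{-2}=\hat r/\nu$, Lemma 1 gives $1-\gamma_K=O(K^{K+4}/A_0)$. If $K^K\le A_0^{1-\eta}$, then $K=O(\log A_0)$ and this bound tends to zero. Part (a) of Theorem 2 is proved.

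## 5. The failure of shrinkage on spaces with many points

We first show that a rule which beats the empirical distribution has small bias on every event of probability close to $1/2$, and that this bias must decrease as the probability grows. We then construct a family of distributions with so many such events that the two requirements conflict.

For a predictive distribution $Q$ define

$$b(P)=\frac1\kappa\sum_{n\ge1}\frac{f(n)}n\,E_P(Q-\hat P_n\mid N=n).$$

The coordinates of this vector add up to zero. For a vector $g$, let $P^g$ be the distribution proportional to $(P_ie^{g_i})$. Write $\partial_gF(P)$ for the derivative of $F(P^{tg})$ at $t=0$.

**Lemma 3.** *The map $g\mapsto b(P^g)$ is continuously differentiable, and for every real vector $z$*

$$R(Q,P,z)/\hat r\ \ge\ \operatorname{Var}_Pz+\nu(z\cdot b)^2+2\,\partial_z(z\cdot b).\tag{17}$$

*Proof.* Given $N=n$, put $X_n=z\cdot(Q-\hat P_n)$. Differentiating the likelihood gives

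$$\partial_gEX_n=n\operatorname{Cov}(X_n,g\cdot\hat P_n).$$

These covariances are continuous in $P$ and bounded uniformly in $n$ and $P$. So the series for $b$ can be differentiated term by term, with continuous derivative. Moreover,

$$E\big[(z\cdot Q-z\cdot P)^2\mid N=n\big]=\frac{\operatorname{Var}_Pz}n+EX_n^2+\frac2n\,\partial_zEX_n.$$

Average over $n$ and use (2). The Cauchy–Schwarz inequality gives $\kappa^2(z\cdot b)^2\le EN^{-2}\sum_nf(n)EX_n^2$, and (17) follows. □

Suppose that $Q$ has maximum risk $\hat r(1-\Delta)$ with $\Delta\ge0$, and put $\tau=\nu^{-1/4}$. For every $P$ and every sign vector $z$, inequality (17) gives

$$\Delta+\tau^{-4}(z\cdot b)^2+2\,\partial_z(z\cdot b)\le(z\cdot P)^2.\tag{18}$$

By Lemma 1, $\tau\to0$ and $\tau^2$ is of order $1/A_0$. By the same lemma, part (b) will follow if we show that $\Delta=o(\tau^2)$ uniformly in $Q$.

**Lemma 4.** *If $z$ is a sign vector and $|z\cdot P|\le\tau$, then $|z\cdot b(P)|\le4\tau^3$.*

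*Proof.* Put $\beta(t)=z\cdot b(P^{tz})$. The derivative of $z\cdot P^{tz}$ is a variance and lies in $[0,1]$. So (18) gives $2\beta'\le4\tau^2-\tau^{-4}\beta^2$ for $|t|\le\tau$. In particular, on this interval $\beta'\le-\beta^2/(4\tau^4)$ whenever $|\beta|>4\tau^3$.

If $\beta(0)<-4\tau^3$, then $\beta$ stays below this level on $[0,\tau]$. Integration gives

$$\frac1{|\beta(\tau)|}\le\frac1{|\beta(0)|}-\frac1{4\tau^3}<0,$$

which is impossible. If $\beta(0)>4\tau^3$, the same argument applies backwards on $[-\tau,0]$. □

A *block of size $k$ and ratio $\rho>0$* is a $(k-1)\times k$ matrix $H$ with entries $\pm1$ whose kernel is spanned by a vector $u$ with $0\le u_i\le u_1=1$ and $u_k=\rho$. We use the following theorem of Alon and Vũ [1]:

*The largest absolute value of an entry of the inverse of an invertible $k\times k$ matrix of zeros and ones is $k^{(1/2+o(1))k}$ as $k\to\infty$.*

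**Lemma 5.** *Every block of size $k\ge3$ satisfies $\rho\ge k^{-k/2}$ and*

$$|y-y_1u|_\infty\le k^{k/2}|Hy|_\infty,\qquad y\in\mathbb R^k.\tag{19}$$

*There is a block of size $5$ and ratio $1/2$. For all large $k$ there is a block of size $k$ and ratio at most $k^{-(1/2-o(1))k}$.*

*Proof.* The vector $u$ is proportional to the vector of signed maximal minors of $H$. These are integers bounded by $k^{k/2}$, which gives the bound on $\rho$. Since $u_1\ne0$, deleting the first column of $H$ leaves an invertible integer matrix. By Hadamard's inequality the entries of its inverse are bounded by $k^{k/2-1}$, and (19) follows.

For size $5$, take the four rows that begin with $+1$ and have exactly one further entry $+1$. Their kernel is spanned by $(1,\frac12,\frac12,\frac12,\frac12)$.

For large $k$, the theorem of Alon and Vũ provides an invertible zero-one matrix $M$ of order $k-2$ and a coordinate vector $e$ such that $x=M^{-1}e$ has $|x|_\infty\ge k^{(1/2-o(1))k}$. Let the rows of $H$ be $\mathbf 1$ and the vectors $\mathbf 1-2g$, where $g$ runs over the rows of $[M,e,0]$. The kernel is spanned by $(x,-1,1-\sum_ix_i)$. Change the signs of columns to make this vector nonnegative. Put its largest coordinate first and the coordinate that was $-1$ last, and normalize. □

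We now prove part (b) in four steps. All estimates are for sufficiently small $\tau$.

*Step 1. A chain of blocks.* Put

$$\ell=\log\frac1\tau,\qquad k=\Big\lfloor\frac{\ell}{(\log\ell)^3}\Big\rfloor,\qquad\Gamma=k^{k/2},\qquad d=\lceil5\log_2\Gamma\rceil,\qquad L=2^d.$$

Then $\Gamma$ grows faster than every power of $\ell$, while $\Gamma$ and $L$ are both $\tau^{-o(1)}$. Take the block of size $k$ from Lemma 5, with ratio $\rho$. Let $J$ be the least positive integer with $\rho^J/L\le\tau/\Gamma$.

Form a chain of $J$ copies of this block followed by $d$ copies of the block of size $5$, on disjoint sets of points. Give the points weights $w_i$ as follows. On each block the weights are proportional to its kernel vector. The first point of the chain has weight $1$, and the first point of each later block has the same weight as the last point of the preceding block. All ratios are at most $1/2$, so the total weight $W$ lies in $[1,2k]$.

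Add two points outside the chain, each of weight $W/2$, and let $P_0=w/(2W)$. The number of points used is $K_0=Jk+5d+2$. Since $(J-1)\log(1/\rho)\le\ell$ and $\log k\sim\log\ell$, we have $K_0\le(2+o(1))\ell/\log\ell$. By Lemma 1,

$$K_0\log K_0\le(2+o(1))\ell=(1+o(1))\log A_0.$$

Under the hypothesis of (b), eventually $K\ge K_0$. By (6), we may assume that the space consists of these $K_0$ points.

The second points of the $d$ small blocks have $P_0$-masses $\varepsilon,2\varepsilon,\dots,2^{d-1}\varepsilon$, where $\varepsilon=\rho^J/(2WL)$. So do the third points. Call these $2d$ points *marked*. The minimality of $J$ and the bound $\rho\ge1/\Gamma$ give

$$\tau/\Gamma^3\le\varepsilon\le\tau/\Gamma.\tag{20}$$

*Step 2. Events of probability close to $1/2$.* Let $z_0$ equal $1$ on the chain and $-1$ outside it. Consider the distributions

$$P_{t,\theta}=P_0^{\,tz_0+\theta},\qquad0\le t\le(4L-2)\varepsilon,\tag{21}$$

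where $\theta_i\in[0,1/L]$ at marked points and $\theta_i=0$ elsewhere. Passing from $P_0$ to $P_{t,0}$ multiplies the masses in the chain by $1+\tanh t$ and the other two masses by $1-\tanh t$. The marked points then have total mass at most $4L\varepsilon$, so

$$|P_{t,\theta}-P_{t,0}|_1\le2(e^{1/L}-1)\,4L\varepsilon\le16\varepsilon.\tag{22}$$

Call a sign vector $z$ *balanced* if $\sum z_iw_i$ vanishes both over the chain and over the two outside points. For such $z$ we have $z\cdot P_{t,0}=0$. By (20), (22) and Lemma 4,

$$|z\cdot b(P_{t,\theta})|\le4\tau^3\qquad\text{for every balanced }z.\tag{23}$$

For $\alpha,\alpha'\in\{0,\dots,L-1\}$, use binary expansions to select a set $I_\alpha$ of the second points with $P_0$-mass $\alpha\varepsilon$, and a set $I'_{\alpha'}$ of the third points with $P_0$-mass $\alpha'\varepsilon$. The sign vector

$$z_{\alpha\alpha'}=z_0-2\cdot\mathbf 1_{I_\alpha}-2\cdot\mathbf 1_{I'_{\alpha'}}$$

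satisfies

$$z_{\alpha\alpha'}\cdot P_{t,0}=\tanh t-2(\alpha+\alpha')\varepsilon(1+\tanh t).$$

If $0\le t-2(\alpha+\alpha')\varepsilon\le2\varepsilon$, this is at most $2\varepsilon+2t^2\le3\varepsilon$ in absolute value, because $L^2\varepsilon\to0$. For such $t$, (22) gives

$$|z_{\alpha\alpha'}\cdot P_{t,\theta}|\le19\varepsilon\le\tau.\tag{24}$$

Every $t$ in (21) is covered by some pair $\alpha,\alpha'$.

*Step 3. The bias is small on the whole chain.* Fix a distribution in (21) and write $b=b(P_{t,\theta})$.

We obtain a balanced vector by choosing on each block a row of its matrix, with either sign, and choosing opposite signs on the two outside points. Apply (23) to two such vectors that differ only by the sign on one block. This shows that the restriction of $b$ to each block satisfies $|Hb|_\infty\le4\tau^3$, where $H$ is the matrix of that block.

We can also choose such a vector with opposite signs at the last point of one block and the first point of the next. These points have equal weights, so exchanging their signs leaves the vector balanced. By (23), the values of $b$ at the two points differ by at most $4\tau^3$.

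Let $b_1$ be the value of $b$ at the first point of the chain, and put $y=b-b_1w$ on the chain. Both preceding estimates hold for $y$ as well. If $a_j$ is the value of $y$ at the first point of block $j$, then (19) gives

$$a_1=0,\qquad|a_{j+1}|\le\tfrac12|a_j|+8\Gamma\tau^3.$$

Hence $|a_j|\le16\Gamma\tau^3$. A second use of (19) gives $|y|_\infty\le20\Gamma\tau^3$.

To bound $b_1$, choose $\alpha,\alpha'$ for which (24) holds, and let $G=\{z_{\alpha\alpha'}=1\}$. This set lies in the chain and contains its first point, so $\sum_Gw_i\ge1$. The coordinates of $b$ add up to zero, so Lemma 4 gives $|\sum_Gb_i|\le2\tau^3$. It follows that $|b_1|\le22K_0\Gamma\tau^3$. Since $w_i\le1$ on the chain,

$$\sum_{i\in\text{chain}}|b_i|\le\Lambda:=42K_0^2\Gamma\tau^3.\tag{25}$$

In particular, $|z\cdot b|\le2\Lambda$ for every sign vector $z$ that equals $-1$ outside the chain. These bounds hold throughout the family (21).

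*Step 4. Averaging.* Choose $\alpha,\alpha',s,\theta$ independently. Let $\alpha$ and $\alpha'$ be uniform on $\{0,\dots,L-1\}$, let $s$ be uniform on $[0,2\varepsilon]$, and let $\theta$ be uniform on its cube. Put $t=2(\alpha+\alpha')\varepsilon+s$ and $z=z_{\alpha\alpha'}$. At $P_{t,\theta}$ we have

$$\partial_z(z\cdot b)=(z_0-2\cdot\mathbf 1_{I_\alpha})\cdot\frac{\partial b}{\partial t}\;-\;2\cdot\mathbf 1_{I'_{\alpha'}}\cdot\frac{\partial b}{\partial t}\;-\;2\sum_{i\in I_\alpha\cup I'_{\alpha'}}z\cdot\frac{\partial b}{\partial\theta_i}.$$

Given $(\alpha,\theta)$, the variable $t$ is uniform on an interval of length $2L\varepsilon$, and the coefficient vector in the first term is fixed. Integrating in $t$ and using (25), we see that the mean of this term is at most $2\Lambda/(L\varepsilon)$ in absolute value. Conditioning on $(\alpha',\theta)$ gives the same bound for the second term. This is the reason for marking two points in each small block.

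In the third term, integrate each summand over its own $\theta_i$. There are at most $2d$ summands, so the mean is at most $16dL\Lambda$ in absolute value.

Averaging (18) and using (24), we obtain

$$\Delta\le361\varepsilon^2+\frac{8\Lambda}{L\varepsilon}+32dL\Lambda.$$

By (20), (25) and $L\ge\Gamma^5$,

$$\frac\Delta{\tau^2}=O\Big(\frac1{\Gamma^2}+\frac{K_0^2}\Gamma+K_0^2\,d\,L\,\Gamma\,\tau\Big).$$

Here $K_0$ and $d$ are $O(\ell)$, so the right side tends to zero. It does not depend on $Q$. This completes the proof of Theorem 2. □

## 6. Vector valued functions on a finite space

In Theorem 1 it makes no difference whether $z$ is real or vector valued. On a finite space it does.

**Theorem 3.** *Let $N\ge1$, and suppose that $\mathcal Y$ has a partition into three nonempty measurable sets. There is an absolute constant $C$ such that every predictive distribution satisfies*

$$\sup_P\ \sup_{z:\mathcal Y\to\mathbb R^2,\ |z|\le1}R(Q,P,z)\ \ge\ \hat r\,(1-C/\nu).$$

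*Under (8), the share of $\hat r-r_0$ that can be retained is therefore $O(1/A_0)$.*

*Proof.* As in (6), take $\mathcal Y=\{1,2,3\}$. Write the left side as $\hat r(1-\Delta)$.

Let $P$ be proportional to $(e^{g_1},e^{g_2},1)$, with $g$ in a small closed disc about $0$. The three probabilities are the side lengths of a nondegenerate triangle. Let $z_g(1),z_g(2),z_g(3)$ be the unit vectors along its cyclically oriented sides, chosen smoothly in $g$. Then $Pz_g=0$ and $P|z_g|^2=1$.

Three distinct points of a circle are affinely independent. So there is $c_0>0$ such that, on the disc, $|\sum_ib_iz_g(i)|^2\ge c_0|b|^2$ whenever $\sum_ib_i=0$. Adding the inequalities (17) for the two coordinates of $z_g$, we get

$$\Delta+c_0\nu|b|^2\le\sum_{i,j}a_{ij}(g)\frac{\partial b_i}{\partial g_j},$$

where the $a_{ij}$ are fixed smooth functions.

Choose a smooth function $\chi$ supported inside the disc, with $\int\chi^2=1$. Multiply by $\chi^2$ and integrate by parts. For an absolute constant $C_0$,

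$$\Delta\le\int\Big[C_0\big(|\chi|+|\nabla\chi|\big)|\chi b|-c_0\nu|\chi b|^2\Big]\le\frac{C_0^2}{4c_0\nu}\int\big(|\chi|+|\nabla\chi|\big)^2.$$

The last assertion follows from Lemma 1. □

## 7. Examples

**Example 1.** Let $\mathcal B$ be infinite and let $N=n\ge1$ be fixed. Differentiating $s\Phi(s)$ shows that $A^*$ solves

$$(1-A)\big[(n+A)^2+mn\big]=2mA^2.$$

As $m\to\infty$, prediction becomes estimation of $Pz$, and

$$A^*\to\frac{\sqrt{n^2+8n}-n}4<1,\qquad A_0\to\sqrt n,\qquad \frac{r_0}{m^2}\to\frac1{n+2\sqrt n+1}.$$

Taking $s=1/2$ in (4) gives $r^*\ge m+m^2/(n+1)$. In this limit, shrinkage for a known $z$ is worth $2\sqrt n+1$ additional observations. Shrinkage of one distribution for all $z$ is worth at most one.

**Example 2.** Let $\mathcal B$ be infinite and $m=N=1$. For a known $z$, the minimax predictor of [14] ignores the data, and $r_0=1$. Here $s\Phi(s)=s-s^3$, so Theorem 1 gives

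$$r^*=\frac8{3\sqrt3}\approx1.54,\qquad Q^*=\frac1{\sqrt3}\,\delta_{U_1}+\Big(1-\frac1{\sqrt3}\Big)Q_0.$$

The empirical distribution has maximum risk $2$.

**Example 3.** Let $N=n$, or let $N-1$ be Poisson with mean $n\ge1$. In the Poisson case $EN^{-2}\le2E[N(N+1)]^{-1}\le2/n^2$. So in both cases (8) holds with $c=8$ for every $m\ge2$. By Lemma 1, $A_0$ is of order $\sqrt{n+n^2/m}$. The critical number of points in Theorem 2 is therefore asymptotic to

$$\frac{\log n}{2\log\log n}\quad\text{if }m\ge n,\qquad\qquad\frac{\log n}{\log\log n}\quad\text{if }m\ge2\text{ is fixed}.$$
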